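\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\newtheorem{Defn}[thm]{Definition}
\newcommand{\Y}{\mathcal{Y}}

\title{The Generalized Benford Test Needs a Uniform Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Benford test asks a machine to converge to $p$ on every simple set of sentences whose truth values have frequency $p$ along all fast selection rules, with one error constant serving for every rule. We show that if the constant may depend on the rule, then no machine passes, and an oracle $A$ suffices exactly when $\emptyset'''\leq_T A'$. Polynomial-time randomness cannot replace the uniform bound either. With the uniform bound, the polynomial-time form of the test can be passed by an inductively coherent scheme.
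\end{abstract}

\section{Introduction}

Let $\phi_1,\phi_2,\ldots$ list the sentences of set theory, and suppose that a machine $M$ must output a probability $M(N)$ for $\phi_N$. Garrabrant et al.\ \cite{benford} call a quickly recognizable set $S$ of decidable sentences an \emph{irreducible pattern} with probability $p$ if there is a constant $c$ such that
\begin{equation}\label{source}
|r(m,W)-p|<c\,k(W)\sqrt{\frac{\log\log m}{m}}
\end{equation}
for every time-bounded machine $W$ and every $m\geq3$. Here $k(W)$ is the length of $W$, and $r(m,W)$ is the proportion of theorems among the first $m$ members of $S$ that $W$ selects. They construct a machine that passes the \emph{generalized Benford test}: it converges to $p$ along every such $S$.

It is natural to want a standard notion of pseudorandomness in place of \eqref{source}. A footnote in \cite{benford} suggests that algorithmic randomness may supply one, and conjectures that any reasonable candidate implies \eqref{source}. Garrabrant, Soares and Taylor \cite[Section 5]{delays} ask for a suitable notion of randomness relative to polynomial-time forecasters. Logical inductors learn pseudorandom frequencies without any error bound, but under the hypothesis that the truth values are unbiased along fractional weightings which may depend on the inductor's own prices \cite[Section 4.4]{LI}.

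In this paper we determine how far \eqref{source} can be weakened. The factor $k(W)$ can be replaced by any fixed computable function. If that function may depend on the pattern, then passing the test takes exactly an oracle $A$ with $\emptyset''\leq_T A'$. If it need not be computable, which amounts to exchanging the quantifiers on $c$ and $W$, then passing the test takes exactly an oracle with
$$\emptyset'''\leq_T A'.$$
In particular, the halting problem is not enough (Theorem \ref{main}). These lower bounds persist when the selection rules are given any computable amount of time and the error is only $O((\log m)/m)$.

We then turn to polynomial time. Every logical inductor, and every inductively coherent scheme, has average error approaching $1$ on infinitely many initial segments of some polynomial-time random sequence (Theorem \ref{prandom}). Once the uniform bound is restored, an inductively coherent scheme can learn all irreducible frequencies, using only selection rules that cannot consult the scheme (Theorem \ref{coherent}). The problem of combining inductive coherence with the learning of frequencies was posed in \cite[Section 4]{IC}; the solution in \cite{LI} uses the price-dependent hypothesis above.

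Our main construction adapts Ville's sequence \cite{ville}, in the form developed in \cite{USS,LOW}. Those constructions already give very small errors for countably many selection rules. We add a movable cap on the number of rules consulted, and show that a recurring cap creates an easily recognized set of theorems. Waiting for a learner to commit itself is the method of Gold \cite{gold}. Hitchcock, Lutz and Terwijn \cite{HLT} use a similar coding of $\Pi_3$ statements to classify randomness classes. The condition $\emptyset''\leq_T A'$ is known to characterize identification of computable functions \cite{AB} and of computable measures \cite{BFS}. Hutter and Muchnik \cite{HM} show that some universal semimeasure fails to converge on a Martin-L\"of random sequence. In our setting the sequences are computable, the learner sees their programs, and it need not identify anything.

\section{Weakly Irreducible Patterns}

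We assume that ZFC is consistent, and call a sentence \emph{decidable} if ZFC proves or disproves it. Numbers are written in binary, and logarithms have base $2$. We assume that $N$ and $\phi_N$ can be computed from one another in polynomial time, and that the universal machine $U$ simulates each fixed machine with polynomial slowdown.

Fix a computable time bound $T(N)\geq N$. List the machines as $W_1,W_2,\ldots$, and put
$$V_i=\{N\mid U(W_i,N)\text{ accepts within }T(N)\text{ steps}\}.$$
A \emph{pattern} is an infinite set $S=V_z$ such that $\phi_N$ is decidable for every $N\in S$. When $S\cap V_i$ has at least $m\geq3$ elements, let $r(m,i)$ be the proportion of the first $m$ whose sentences are provable. Write $\delta(m)=\sqrt{(\log\log m)/m}$.

\begin{Defn}\label{patterns}
Let $g$ be a function with positive integer values. A pattern is \emph{$g$-irreducible} with probability $p$ if there is a constant $c$ such that
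$$|r(m,i)-p|<c\,g(i)\,\delta(m)$$
whenever $r(m,i)$ is defined. It is \emph{computably irreducible} if this holds for some computable $g$, and \emph{weakly irreducible} if it holds for some $g$. It is \emph{stochastic} with probability $p$ if $r(m,i)\to p$ whenever $S\cap V_i$ is infinite.
\end{Defn}

The irreducible patterns of \cite{benford} are the case $g(i)=k(W_i)$. Every weakly irreducible pattern is stochastic.

\begin{Defn}
A function $M:\mathbb{N}\to\mathbb{Q}\cap[0,1]$ \emph{passes the test} for a class of patterns if $M(N)\to p$ along $S$ whenever $S$ belongs to the class with probability $p$.
\end{Defn}

We place no limit on the running time of $M$. Our lower bounds use only two special kinds of pattern.

\begin{Defn}
A set is \emph{easy} if membership of $N$ is decidable in time polynomial in $\log N$. We say that $M$ \emph{learns theorems} if $M(N)\to1$ along every infinite easy set of indices of theorems.

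Let $\Y=(Y_1,Y_2,\ldots)$ be a uniformly decidable family of sets. An infinite easy set $S$ of indices of decidable sentences is \emph{$\Y$-balanced with bound $b$} if, for all $i$ and $1\leq m\leq|S\cap Y_i|$, the numbers of provable and disprovable sentences among the first $m$ elements of $S\cap Y_i$ differ by at most $b(i)+\log m$. Here $b$ takes positive integer values.
\end{Defn}

\begin{lem}\label{reduce}
Suppose that $M$ passes the test for $g$-irreducible patterns. Then $M$ learns theorems, and $M(N)\to\frac12$ along every set that is balanced with bound $g$ for the family $(V_i)$.
\end{lem}
\begin{proof}
If $W_z$ decides an easy set $S$ in time polynomial in $\log N$, then $V_z$ is $S$ with some finite number $f$ of elements removed. For a set of theorems, $V_z$ has $r(m,i)=1$, so it is $g$-irreducible with probability $1$. For a balanced set, $V_z$ has
$$\left|r(m,i)-\tfrac12\right|\leq\frac{g(i)+\log(m+f)+f}{2m}<c\,g(i)\,\delta(m)$$
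for a constant $c$ depending only on $f$.
\end{proof}

\section{A Pattern-Building Algorithm}

Fix a uniformly decidable family $\Y$. Algorithm \ref{alg} runs forever. In round $n$ it produces a \emph{cap} $\ell_n$, an index $s_n$, and a bit $x_n$ that will be the truth value of $\phi_{s_n}$. Its input is a \emph{schedule} $\kappa$, which is a program for a total function from finite histories to positive integers.

Let $\theta(\kappa,n,t)$ be the sentence ``Algorithm \ref{alg} on input $\kappa$ outputs $x_n=1$,'' conjoined with $t$ copies of a fixed tautology. By the recursion theorem, the algorithm can write this sentence down. Put $s_0=0$ and $H(d)=2^{2^{d+1}}$.

\begin{algorithm}
\caption{$\mathrm{Build}(\kappa)$}\label{alg}
\begin{algorithmic}[1]
\State $\mathrm{count}(\sigma)=0$ by default, for every binary string $\sigma$
\For{$n=1,2,\ldots$}
  \State $\ell_n=\kappa(s_1,x_1,\ldots,s_{n-1},x_{n-1})$
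  \State write out $\phi_1,\ldots,\phi_{s_{n-1}}$, and let $t$ be the number of steps taken so far
  \State output $\ell_n$ and the index $s_n$ of $\theta(\kappa,n,t)$
  \State $\sigma=$ the empty string
  \While{$|\sigma|<\ell_n$ and $\mathrm{count}(\sigma)\geq H(|\sigma|)$}
    \State append $1$ to $\sigma$ if $s_n\in Y_{|\sigma|+1}$, and append $0$ otherwise
  \EndWhile
  \State $\mathrm{count}(\sigma)=\mathrm{count}(\sigma)+1$
  \State output $x_n=\mathrm{count}(\sigma)\bmod 2$
\EndFor
\end{algorithmic}
\end{algorithm}

Every round terminates. Hence $\phi_{s_n}$ is provable if $x_n=1$ and disprovable if $x_n=0$. It is longer than each of $\phi_1,\ldots,\phi_{s_{n-1}}$, so the $s_n$ increase. Let $S_\kappa=\{s_1,s_2,\ldots\}$.

\begin{lem}\label{easy}
The set $S_\kappa$ is easy. From $N=s_n$ one can compute $\ell_1,\ldots,\ell_n$ and $x_1,\ldots,x_{n-1}$ in time polynomial in $\log N$.
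\end{lem}
\begin{proof}
Line 5 of round $n$ is completed within a number of steps polynomial in $t$. The value $t$ is at most the length of $\phi_{s_n}$, which is polynomial in $\log s_n$. Thus there is a polynomial $q$ such that each $s_n$ is output within $q(\log s_n)$ steps. Given $N$, run the algorithm for $q(\log N)$ steps and read its output.
\end{proof}

Call the final value of $\sigma$ in a round its \emph{type}. The rounds of any one type receive the bits $1,0,1,0,\ldots$ in order. Call a round \emph{fresh} if it is among the first $H(|\sigma|)$ rounds of its type $\sigma$. At most $2^dH(d)$ fresh rounds have a type of length $d$. Line 7 gives two more facts.
\begin{enumerate}
\item[(F1)] The type of round $n$ has length at most $\ell_n$, with equality unless the round is fresh.
\item[(F2)] Each proper prefix $\tau$ of the type of a round is the type of at least $H(|\tau|)$ earlier rounds.
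\end{enumerate}

\begin{lem}\label{balanced}
If $\ell_n\to\infty$, then $S_\kappa$ is $\Y$-balanced. If in addition $\ell_n$ is nondecreasing, the bound can be taken to be computable.
\end{lem}
\begin{proof}
Let $a(i)$ be the number of rounds with $\ell_n<i$, and put
$$b(i)=a(i)+\sum_{d<i}2^dH(d)+2^i.$$
If $\ell_n$ is nondecreasing, then $a$ and $b$ are computable.

Consider the rounds that give the first $m$ elements of $S_\kappa\cap Y_i$. By (F1), at most $a(i)+\sum_{d<i}2^dH(d)$ of them have types shorter than $i$.

A round whose type $\sigma$ has length at least $i$ satisfies $s_n\in Y_i$ exactly when $\sigma_i=1$. So for each such type, the rounds under consideration form an initial segment of the rounds of that type. They contribute $0$ or $1$ to the number of ones minus the number of zeros.

It remains to count the types of length at least $i$ that occur. If the longest has length $d$, there are at most $\sum_{j=i}^d2^{j-1}<2^d$ of them. If $d=i$, this is at most $2^i$. If $d>i$, apply (F2) to the prefix $\tau$ of length $d-1$ of a longest type. Since $\tau_i=1$, the earlier rounds of type $\tau$ are all among our $m$ rounds. Hence $m\geq H(d-1)=2^{2^d}$, and $2^d\leq\log m$. The total difference is therefore at most $b(i)+\log m$.
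\end{proof}

\begin{lem}\label{trap}
If $\ell_n$ does not tend to infinity, then $S_\kappa$ contains an infinite easy set of indices of theorems.
\end{lem}
\begin{proof}
Choose $\ell$ such that $I=\{n\mid\ell_n=\ell\}$ is infinite. By (F1), a round in $I$ whose type does not have length $\ell$ is fresh and has a shorter type. A round outside $I$ whose type has length $\ell$ is also fresh. So, with finitely many exceptions, $I$ is the set of rounds whose types have length $\ell$. The bits alternate within each of these $2^\ell$ types. It follows that the integers
$$D_n=\sum_{j\in I,\ j<n}(2x_j-1)$$
are bounded.

Let $D^*$ be the least value that $D_n$ takes for infinitely many $n\in I$. Choose $n_0$ such that $D_n\geq D^*$ for all $n\in I$ with $n\geq n_0$, and put
$$Z=\{s_n\mid n\in I,\ n\geq n_0,\ D_n=D^*\}.$$
This set is infinite. It is easy by Lemma \ref{easy}, since $\ell$, $n_0$ and $D^*$ are constants. If $s_n\in Z$ and $x_n=0$, then the sum would equal $D^*-1$ at the next round in $I$, contrary to the choice of $n_0$. Thus every sentence in $Z$ is provable.
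\end{proof}

\section{Failing the Generalized Benford Test}

The family $\Y$ is still arbitrary. We first give a direct counterexample for each machine.

\begin{thm}\label{machine}
If $M$ is computable and learns theorems, then there is a $\Y$-balanced set $S$ with a computable bound such that
$$\limsup_{\substack{N\to\infty\\N\in S}}M(N)=1.$$
\end{thm}
\begin{proof}
Use the schedule with $\ell_1=1$ in which $\ell_{n+1}=\ell_n+1$ if $M(s_n)>1-1/\ell_n$, and $\ell_{n+1}=\ell_n$ otherwise. If $\ell_n$ were eventually equal to $\ell$, then $M(s_n)\leq1-1/\ell$ for all large $n$. By Lemma \ref{trap}, $M$ would fail to learn theorems. So the cap rises infinitely often, which gives the stated limit superior. Lemma \ref{balanced} gives the rest.
\end{proof}

The failure does not come from $M$ knowing more than the selection rules. We may include $\{N\mid M(N)>0.99\}$ in $\Y$, and then in the limit half of the sentences of $S$ on which $M$ is this confident are false. Nor does it come from delayed feedback: by Lemma \ref{easy}, all earlier truth values can be computed quickly from $s_n$.

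For oracles we use Post's theorem and the limit lemma \cite{soare}. A set is $\Sigma_2^A$ if and only if it is computably enumerable in the jump $A'$. It is computable from $A'$ if and only if it is the pointwise limit of a uniformly $A$-computable sequence of sets.

\begin{lem}\label{jump}
Consider the sets $\{e\mid\ell^e_n\to\infty\}$, where $\ell^e_n$ is a positive integer computable from $e$ and $n$. If all such sets with $\ell^e_n$ nondecreasing in $n$ are $\Sigma_2^A$, then $\emptyset''\leq_TA'$. If all such sets are $\Sigma_2^A$, then $\emptyset'''\leq_TA'$.
\end{lem}
\begin{proof}
Write the complement of $\emptyset''$ as $\{e\mid\forall k\,\exists t\,R(e,k,t)\}$ with $R$ decidable and $k\geq1$. Let $\ell^e_n$ be the least $k\leq n$ that has no witness $t\leq n$, or $n$ if there is none. This is nondecreasing in $n$, and tends to infinity exactly when $e\notin\emptyset''$. So $\emptyset''$ and its complement are both $\Sigma_2^A$, and $\emptyset''\leq_TA'$.

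Every $\Sigma_2$ condition says, uniformly, that some decidable predicate holds only finitely often. So there is a decidable $R'$ such that $e\notin\emptyset'''$ if and only if, for every $k$, only finitely many $n$ satisfy $R'(e,k,n)$. Let $\ell^e_n$ be the least $k\leq n$ with $R'(e,k,n)$, or $n$ if there is none. This tends to infinity exactly when $e\notin\emptyset'''$. Under the second hypothesis, the complement of $\emptyset'''$ is therefore enumerable in $A'$. So is $\emptyset'''$, because $\emptyset''\leq_TA'$.
\end{proof}

\begin{thm}\label{lower}
Suppose that $M$ is $A$-computable and learns theorems. If $M(N)\to\frac12$ along every $\Y$-balanced set with a computable bound, then $\emptyset''\leq_TA'$. If $M(N)\to\frac12$ along every $\Y$-balanced set, then $\emptyset'''\leq_TA'$.
\end{thm}
\begin{proof}
Take $\ell^e_n$ as in Lemma \ref{jump}, nondecreasing in the first case. Run Algorithm \ref{alg} with the schedule $\ell_n=\ell^e_n$. The resulting indices $s^e_n$ are computable from $e$ and $n$. If $\ell^e_n\to\infty$, then $M(s^e_n)\to\frac12$ by Lemma \ref{balanced}. Otherwise $\limsup_nM(s^e_n)=1$ by Lemma \ref{trap}. Hence
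$$\ell^e_n\to\infty\quad\Longleftrightarrow\quad\exists n_0\ \forall n\geq n_0\ \ M(s^e_n)<\tfrac34.$$
The right side is $\Sigma_2^A$, so Lemma \ref{jump} applies.
\end{proof}

\section{Passing with an Oracle}

We now show that both lower bounds are attained. Let $Q_N(x,y)$ be the largest $m$ such that the first $m$ elements of $V_x\cap V_y$ exist, are at most $N$, and have sentences that a fixed exhaustive proof search settles within $N$ steps each. Let $F_N(x,y)$ be the proportion of those sentences that are provable, or $0$ if $m=0$. If $V_x\cap V_y$ is infinite and one of $V_x,V_y$ is a pattern, then $Q_N(x,y)\to\infty$.

The first lemma is the argument of \cite[Section 5]{benford}, with $g$ in place of program length.

\begin{lem}\label{fixed}
If $g$ is $A$-computable, then some $A$-computable $M$ passes the test for $g$-irreducible patterns.
\end{lem}
\begin{proof}
Say that a pair of positive integers $(x,c)$ \emph{supports} $P\in\{0,\frac1N,\ldots,1\}$ at $N$ if $N\in V_x$ and
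$$|F_N(x,y)-P|\leq c\,g(y)\,Q_N(x,y)^{-1/3}$$
for all $y\leq N$ with $Q_N(x,y)\geq3$. In a fixed listing of the pairs, find the earliest of the first $N$ that supports some $P$, and let $M(N)$ be the least such $P$. If there is none, let $M(N)=0$.

Let $S=V_z$ be $g$-irreducible with probability $p$. We have $\delta(m)=O(m^{-1/3})$ and $Q_N(z,y)\leq N$. So for some constant $c_0$, the pair $(z,c_0)$ supports $\lfloor pN\rfloor/N$ at every $N\in S$. Thus only finitely many pairs are ever used on $S$.

Suppose that $(x,c)$ is used for infinitely many $N\in S$. Then $V_x\cap S$ is infinite, so $Q_N(x,z)\to\infty$, and $F_N(x,z)\to p$ by the irreducibility of $S$. The support inequality with $y=z$ now shows that $M(N)\to p$ along those $N$.
\end{proof}

\begin{lem}\label{stochastic}
If $\emptyset'''\leq_TA'$, then some $A$-computable $M$ passes the test for stochastic patterns.
\end{lem}
\begin{proof}
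Let $E$ be the set of $z$ such that $V_z$ is a stochastic pattern with some probability $p_z$. Being a pattern is a $\Pi_2$ condition. A pattern is stochastic if and only if for all $i,j$ and rational $\varepsilon>0$ there is an $m_0$ such that
$$|r(m,i)-r(m',j)|\leq\varepsilon$$
whenever $m,m'\geq m_0$ and both terms are defined. The terms are partial computable, so $E$ is $\Pi_3$. Hence $E\leq_TA'$, and $E$ is the limit of uniformly $A$-computable sets $E_N$.

Let $M(N)=F_N(x,x)$ for the least $x\leq N$ with $x\in E_N$ and $N\in V_x$. If there is none, let $M(N)=0$. Fix $z\in E$. For all large $N\in V_z$, the chosen $x$ satisfies $x\leq z$ and $x\in E$. If $x$ is chosen for infinitely many $N\in V_z$, then $V_x\cap V_z$ is infinite. Its limiting frequency equals both $p_x$ and $p_z$, so $F_N(x,x)\to p_x=p_z$.
\end{proof}

In both proofs, the cutoff on $x$, $y$ and the pairs, and the stage of the approximation to $E$, may tend to infinity as slowly as we please. For time-constructible $T$, a slow enough choice brings these oracle machines within the running time $O(T(N)N^4\log T(N))$ allowed in \cite{benford}.

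\begin{thm}\label{main}
Let $A$ be any oracle.
\begin{enumerate}
\item For each computable $g$, some computable $M$ passes the test for $g$-irreducible patterns.
\item Some $A$-computable $M$ passes the test for computably irreducible patterns if and only if $\emptyset''\leq_TA'$.
\item Some $A$-computable $M$ passes the test for weakly irreducible patterns if and only if $\emptyset'''\leq_TA'$. The same holds for stochastic patterns.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is Lemma \ref{fixed}. Necessity in parts 2 and 3 follows from Lemma \ref{reduce} and Theorem \ref{lower} with $Y_i=V_i$. Sufficiency in part 3 is Lemma \ref{stochastic}.

For sufficiency in part 2, we use Martin's theorem \cite{martin}: if $\emptyset''\leq_TA'$, then $A$ computes a function $g$ that exceeds each computable function at all but finitely many arguments. We may take $g$ to be positive. Every computably irreducible pattern is then $g$-irreducible, since the constant $c$ absorbs the exceptions. Apply Lemma \ref{fixed}.
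\end{proof}

\section{Polynomial-Time Randomness}

The usual response to Ville's sequence is to replace selection rules by gamblers. We show that polynomial-time gamblers do not rescue the test, in the setting of \cite{IC,LI}.

A \emph{scheme} assigns a rational $M_n(\phi)\in[0,1]$ to each sentence $\phi$ on each day $n$. A sequence of sentences $\psi_n$ is \emph{quickly computable} if $\psi_n$ can be written in time polynomial in $n$. Call a scheme \emph{deductive} if $M_n(\psi_n)\to1$ for every quickly computable sequence of theorems, and $M_n(\psi_n)\to0$ for every quickly computable sequence of disprovable sentences. Logical inductors over ZFC are computable deductive schemes \cite[Section 4.2]{LI}. So are inductively coherent schemes, by conditions 1 and 3 of Definition \ref{IC} below.

A \emph{gambler} is a polynomial-time function $\beta$ from binary strings to rationals in $[-\frac12,\frac12]$. Its capital $d$ is $1$ on the empty string and satisfies
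$$d(w1)=(1+\beta(w))\,d(w),\qquad d(w0)=(1-\beta(w))\,d(w).$$
Using clocked machines, we list the capital functions effectively as $d_1,d_2,\ldots$. A sequence of bits is \emph{polynomial-time random} if each $d_i$ is bounded on its prefixes.\footnote{This is the usual notion \cite{lutz}. Polynomial-time martingales may be taken to be positive, rational and exactly computable \cite{JL}. Halving the fraction staked preserves unboundedness, because $1+s/2\geq\sqrt{1+s}$.}

\begin{thm}\label{prandom}
Let $M$ be a deductive scheme.
\begin{enumerate}
\item If $M$ is computable, there is a quickly computable sequence of decidable sentences $\psi_n$ whose truth values $x_n$ are polynomial-time random and satisfy
$$\limsup_{m\to\infty}\frac1m\sum_{n\leq m}|M_n(\psi_n)-x_n|=1.$$
\item If $M$ is $A$-computable, and $M_n(\psi_n)\to\frac12$ for every quickly computable sequence of decidable sentences with polynomial-time random truth values, then $\emptyset'''\leq_TA'$.
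\end{enumerate}
\end{thm}
\begin{proof}
We compute $x$ in blocks. By the recursion theorem, we may let $\psi_n$ say that the $n$th bit computed is $1$. For each block we prepare two nearly opposite strings, on both of which the gamblers gain almost nothing.

\medskip\noindent\emph{The construction.}
Stage $j\geq1$ begins with the prefix $w$ built so far and a cap $\ell_j\geq1$; put $\ell_0=0$. For $\ell_{j-1}<i\leq\ell_j$, set $\alpha_i=2^{-i-j}/d_i(w)$, and leave the other weights unchanged. Put
$$D=\sum_{i\leq\ell_j}\alpha_id_i.$$
Let $t_j>|w|$ be the number of steps taken so far, and let $\lambda=2^jt_j$.

We build strings $u$ and $v$ of length $\lambda^6$, one bit at a time. Given the parts built so far, let
$$y=D(wu1)-D(wu),\qquad y'=D(wv1)-D(wv).$$
If $\max(|y|,|y'|)>\lambda^{-4}$, call the step \emph{large}, and append to each string a bit that does not increase $D$. Otherwise call the step \emph{small}, and append opposite bits. Let $G$ and $G'$ be the total changes in $D$ along $u$ and $v$ during the small steps of this stage. The two choices at a small step change $(G,G')$ by $\pm(y,-y')$. We take one that minimizes $G^2+G'^2$. When both strings are complete, one of them is appended to $w$, by a rule given below.

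\medskip\noindent\emph{The capital stays bounded.}
Averaging over the two choices shows that a small step raises $G^2+G'^2$ by at most $y^2+y'^2\leq2\lambda^{-8}$. So $G^2+G'^2\leq2\lambda^{-2}$ at all times, and
$$|G|+|G'|\leq2/\lambda\leq2^{1-j}.$$
Thus $D$ never exceeds $D(w)+2^{1-j}$ along either string. Changing the cap at stage $j$ adds at most $2^{-j}$ to $D$. Summing over the stages gives $D\leq3$ throughout. If $\ell_j\to\infty$, then each $d_i$ eventually stays in the sum with a fixed positive weight. In that case $x$ is polynomial-time random.

\medskip\noindent\emph{The two strings are nearly opposite.}
The sum $D(wu)+D(wv)$ is nonnegative and is at most $6$ at the start of the stage. The small steps add at most $1$ in total, and each large step removes more than $\lambda^{-4}$. So there are at most $7\lambda^4$ large steps. Hence $u$ and $v$ agree in at most a fraction $7\lambda^{-2}$ of their positions.

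\medskip\noindent\emph{A recurring cap is learned.}
Let $\eta_j$ be the average, over the positions $n$ of block $j$, of the distance between $M_n(\psi_n)$ and the corresponding bit of $u$. Suppose that $J=\{j\geq j_0\mid\ell_j=\ell\}$ is infinite and that $u$ is appended at every stage in $J$. We claim that $\eta_j\to0$ along $J$.

Let $R$ be the set of positions $n$ that lie in a block $j\in J$ and satisfy $n\geq t_j$. Given $n$, we can simulate the construction in time polynomial in $n$ to find the last stage $j$ with $t_j\leq n$, together with its prefix, cap and weights. Since $t_{j+1}$ exceeds every position of block $j$, this decides whether $n\in R$. If so, computing $x_n$ takes at most $n$ steps of the construction of $u$ and $v$. These involve only the fixed functions $d_1,\ldots,d_\ell$ and rationals of polynomial length, so they also take polynomial time.

Apply deductiveness to the sequence equal to $\psi_n$ when $n\in R$ and $x_n=1$, and to $\top$ otherwise. Do the same with $x_n=0$ and $\bot$. We obtain $M_n(\psi_n)-x_n\to0$ along $R$. The set $R$ omits at most $t_j\leq\lambda$ of the $\lambda^6$ positions of each block in $J$, which proves the claim.

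\medskip\noindent\emph{Part 1.}
Start with $\ell_1=1$. At the end of stage $j$, compute $\eta_j$. If $\eta_j<1/\ell_j$, append $v$ and raise the cap by one. Otherwise append $u$ and keep the cap. By the claim, the cap cannot be eventually constant. So $\ell_j\to\infty$, and $x$ is polynomial-time random. Whenever $v$ is appended, the average of $|M_n(\psi_n)-x_n|$ over that block is at least $1-7\lambda^{-2}-1/\ell_j$. The block has length $\lambda^6$ and is preceded by fewer than $\lambda$ positions. This gives the stated limit superior.

\medskip\noindent\emph{Part 2.}
Take $\ell^e_j$ as in Lemma \ref{jump}. Run the construction with these caps, always appending $u$, and call the resulting sentences $\psi^e_n$. If $\ell^e_j\to\infty$, then $M_n(\psi^e_n)\to\frac12$. Otherwise, by the claim, $M_n(\psi^e_n)$ has $0$ or $1$ as a limit point. So $\ell^e_j\to\infty$ if and only if $|M_n(\psi^e_n)-\frac12|<\frac14$ for all large $n$. This is a $\Sigma_2^A$ condition, and Lemma \ref{jump} applies.
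\end{proof}

\section{An Inductively Coherent Learning Algorithm}

\begin{Defn}[\cite{IC}]\label{IC}
A computable scheme is \emph{inductively coherent} if the following hold for all quickly computable sequences.
\begin{enumerate}
\item $M_n(\bot)\to0$.
\item If every $\psi_n\rightarrow\psi_{n+1}$ is provable, then $M_n(\psi_n)$ converges.
\item If for each $n$ it is provable that exactly one of $\psi_n,\psi'_n,\psi''_n$ holds, then $M_n(\psi_n)+M_n(\psi'_n)+M_n(\psi''_n)\to1$.
\end{enumerate}
\end{Defn}

By Theorem \ref{prandom}, no such scheme converges to $\frac12$ on all polynomial-time random sequences. We show that a uniform error bound removes the obstacle.

Using clocked machines, list the sets decidable in time polynomial in $n$ as $C_1,C_2,\ldots$, and list the quickly computable sequences as $\chi^1,\chi^2,\ldots$. An index for a Boolean combination of the $C_i$ can be computed from their indices.

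\begin{Defn}
Let $S$ be an infinite set in the list $(C_i)$, and let $\psi$ be a quickly computable sequence with $\psi_n$ decidable for all $n\in S$. The pair $(S,\psi)$ is \emph{polynomially $g$-irreducible} with probability $p$ if there is a constant $c$ with the following property. For all $i$ and $3\leq m\leq|S\cap C_i|$, the proportion of provable $\psi_n$ over the first $m$ elements $n$ of $S\cap C_i$ is within $c\,g(i)\,\delta(m)$ of $p$.
\end{Defn}

For $\psi_n=\phi_n$, this is Definition \ref{patterns} with polynomial time in place of $T$.

\begin{thm}\label{coherent}
For every computable $g$ there is an inductively coherent scheme $M$ such that $M_n(\psi_n)\to p$ along $S$ whenever $(S,\psi)$ is polynomially $g$-irreducible with probability $p$.
\end{thm}
\begin{proof}
The scheme averages guessed truth values over a sample of days that resemble day $n$. The guesses come from a deterministic version of the construction in \cite{demski,IC}, extended to include statements about the samples.

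\medskip\noindent\emph{Samples.}
The sets $C_1,\ldots,C_k$ divide the days into $2^k$ \emph{cells of depth $k$}, some of which may be empty. Compute an index $i$ for each cell, and compute $h(k)\geq3$ such that $g(i)\,\delta(h(k))\leq1/k$ for all these indices. Let $k_n$ be the largest $k\leq n$ such that the cell of depth $k$ containing $n$ has at least $h(k)$ elements in $[1,n]$. Let $B_n$ consist of the first $h(k_n)$ of those elements. If there is no such $k$, put $k_n=0$ and $B_n=\{n\}$.

For fixed $k$, every large $n$ lies in an infinite cell of depth $k$, beyond its $h(k)$th element. So $k_n\to\infty$. This has two consequences.
\begin{enumerate}
\item[(a)] For each $i$, we have $B_n\subseteq C_i$ for all large $n\in C_i$. Taking $C_i$ to be cofinite shows that $\min B_n\to\infty$.
\item[(b)] If $(S,\psi)$ is polynomially $g$-irreducible with probability $p$, then the proportion of provable $\psi_m$ over $m\in B_n$ tends to $p$ along $n\in S$. Indeed, for large $n\in S$ the chosen cell lies inside $S$, so the error is at most $c/k_n$.
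\end{enumerate}

\noindent\emph{Guesses.}
Form a uniformly computable list $\gamma^1,\gamma^2,\ldots$ of sequences of sentences. It contains every $\chi^i$. For all $i,l,n_0$ and rationals $q<q'$, it also contains the following \emph{frequency sequence}. If $n\geq n_0$ and $n\in C_l$, the $n$th term is a Boolean combination of the sentences $\chi^i_m$ for $m\in B_n$, saying that the proportion of them that hold lies in $[q,q']$. The other terms are $\top$.

Going through the list in order, \emph{accept} $\gamma^j$ if its terms are jointly consistent with ZFC and the sequences already accepted. Let $\Gamma$ be ZFC together with all accepted sequences. By compactness, $\Gamma$ is consistent.

On day $n$ we approximate this process. Start with the first $n$ theorems in an enumeration of the theorems of ZFC. For $j=1,\ldots,n$, add $\gamma^j_1,\ldots,\gamma^j_n$ if the result is propositionally satisfiable, treating atomic and quantified sentences as variables. Let $\Theta_n$ be the first satisfying assignment of the final set, with unmentioned variables set to $0$. Extend it to all sentences by truth tables.

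For each $j$ and all large $n$, the sequence $\gamma^j$ is added on day $n$ exactly when it is accepted. To see this, assume it for all earlier indices. If $\gamma^j$ is accepted, then the set being tested is eventually a set of consequences of $\Gamma$, so it is satisfiable. If not, ZFC proves the negation of a finite conjunction of terms from $\gamma^j$ and the earlier accepted sequences. For large $n$, that theorem and those terms are all in the set being tested.

A listed sequence whose terms all follow from $\Gamma$ is accepted. Therefore:
\begin{enumerate}
\item[(c)] If every term of $\gamma^j$ follows from $\Gamma$, then for all large $n$ we have $\Theta_n(\gamma^j_m)=1$ for every $m\leq n$.
\end{enumerate}

\noindent\emph{The scheme.}
Given $n$ and $\phi$, find the least $i\leq n$ with $\chi^i_n=\phi$, and let $M_n(\phi)$ be the average of $\Theta_n(\chi^i_m)$ over $m\in B_n$. If there is no such $i$, let $M_n(\phi)=0$.

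Let $\psi=\chi^l$ be quickly computable. For $n\geq l$, the index chosen for $\psi_n$ is at most $l$. Each of the finitely many sets $\{m\mid\chi^i_m=\psi_m\}$ with $i\leq l$ is decidable in polynomial time. By (a), for all large $n$,
\begin{equation}\label{average}
M_n(\psi_n)=\frac1{|B_n|}\sum_{m\in B_n}\Theta_n(\psi_m).
\end{equation}

\noindent\emph{Coherence.}
Condition 1 follows from \eqref{average} and (c), applied to the constant sequence $\neg\bot$. For condition 3, apply (c) to the quickly computable sequence of theorems saying that exactly one of $\psi_m,\psi'_m,\psi''_m$ holds. For large $n$, their three values under $\Theta_n$ sum to $1$ for every $m\in B_n$. So the three averages in \eqref{average} sum to $1$.

For condition 2, suppose first that the sequence $(\neg\psi_m)$ follows from $\Gamma$. Then $M_n(\psi_n)=0$ for large $n$. Otherwise that sequence was rejected, so $\Gamma$ proves $\psi_1\vee\cdots\vee\psi_{m_0}$ for some $m_0$. It then proves $\psi_m$ for every $m\geq m_0$. Apply (c) to the quickly computable sequence $(\psi_{\max(m,m_0)})$. Since $\min B_n\to\infty$, we get $M_n(\psi_n)=1$ for large $n$.

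\medskip\noindent\emph{Frequencies.}
Let $(S,\psi)$ be polynomially $g$-irreducible with probability $p$, and take rationals $q<p<q'$. By (a) and (b), for all large $n\in S$ the sentences $\psi_m$ with $m\in B_n$ are decidable, and the proportion that are provable lies in $[q,q']$. So for large enough $n_0$, the frequency sequence for $\psi$, $S$, $n_0$, $q$ and $q'$ consists of theorems. By (c) and \eqref{average}, $M_n(\psi_n)\in[q,q']$ for all large $n\in S$.
\end{proof}

We make no claim about the running time of this scheme. Its limit takes only the values $0$ and $1$, so it lacks the non-dogmatism of a logical inductor.

\section{Final Remarks}

Earlier work on logical uncertainty, such as \cite{demski}, lets each probability be the limit of an infinite computation. That freedom does not help here.

\begin{cor}
Let $M(N)=\lim_tM(N,t)$, where $M(N,t)$ is a computable rational in $[0,1]$. Then $M$ fails to converge to the right probability on some weakly irreducible pattern.
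\end{cor}
\begin{proof}
The oracle $\emptyset'$ computes a rational within $1/N$ of $M(N)$. Since $\emptyset'''\not\leq_T\emptyset''$, Theorem \ref{main} applies.
\end{proof}

Our results also show that the fractional weightings in the frequency theorem for logical inductors cannot be replaced by selection rules, even by rules that see the prices.

\begin{cor}
Let $\mathbb{P}$ be a logical inductor over ZFC. There is a quickly computable sequence of decidable sentences $\psi_N$ with $\limsup_N\mathbb{P}_N(\psi_N)=1$, whose truth values have limiting frequency $\frac12$ along every infinite set of days that is decidable in polynomial time with an oracle for $\mathbb{P}$.
\end{cor}
\begin{proof}
Since $\mathbb{P}$ is computable, the sets decidable in this way form a uniformly decidable family $\Y$. Since $\mathbb{P}$ is deductive, $M(N)=\mathbb{P}_N(\phi_N)$ learns theorems. Take $S$ from Theorem \ref{machine}, and put $\psi_N=\phi_N$ for $N\in S$.

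For the other days, run lines 6--10 of Algorithm \ref{alg} with new counters, with $\ell_n=n$, and with $s_n$ enumerating the complement of $S$. For $N\notin S$, let $\psi_N$ say that the bit so attached to $N$ is $1$. The counting in Lemma \ref{balanced} applies to any increasing sequence $s_n$. Adding the bounds for $S$ and its complement, the numbers of true and false sentences among the first $m$ days of a fixed $Y_i$ differ by at most $2\log m+O(1)$.
\end{proof}

Theorem \ref{main} leaves two intermediate cases open.

\begin{question}
For which noncomputable functions $g$ does some machine pass the test for $g$-irreducible patterns?
\end{question}

\begin{question}
Are there an $\varepsilon>0$ and a randomized machine which, on each weakly irreducible pattern, converges to the right value with probability at least $\varepsilon$?
\end{question}

\end{document}
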